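\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\hg}{\hat g}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\AUC}{AUC}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\title{\LARGE\bf Neural Networks and Trees Under Infinite Imbalance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
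\maketitle

\begin{abstract}
Linear classifiers have finite limits as the majority sample in a binary classification problem grows, and Glasserman and Li asked whether trees and neural networks have similar limits. We show that the answer depends on the loss. Under exponential losses, the fitted scores in any class of finite VC dimension approach the solutions of an explicit limiting problem, with no overlap, tail, or compactness condition. Under cross-entropy, additional majority data can destroy the classifier. With $n$ minority and $N$ majority observations, cross-entropy minimization over a fixed neural network architecture, of any depth, is consistent if and only if $\log N=o(n)$. Exponential losses are consistent however fast $N$ grows. We also identify limits on the other side of this threshold. In every dimension, and for infinitely many widths, a ReLU network with one hidden layer and a linear term converges to ordinary logistic regression, even if it can represent the true log-odds exactly. A decision tree loses half of its splits.
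\end{abstract}

\section{Introduction}

When one class in a classification problem is rare, further observations from the other class are usually cheap. One would hope that collecting them can do no harm. For linear classifiers this hope is justified. Owen \cite{owen} proved that the slope vector in logistic regression converges when the majority sample size $N$ grows and the minority sample size $n$ is held fixed. Glasserman and Li \cite{gl} proved almost sure limits for a large family of losses, indexed by a weight function with a left-tail exponent $\lambda\in[0,1)$. Cross-entropy has $\lambda=0$, and the AdaBoost loss has $\lambda=1/2$. In their analysis every $\lambda$ leads to a well-behaved limit, and the choice among them is a trade-off between sensitivity and specificity.

Glasserman and Li \cite{gl} end by asking whether similar limits hold for trees and neural networks, where the convexity behind their proofs is lost. We answer this question. For nonlinear scores, the cases $\lambda>0$ and $\lambda=0$ behave in opposite ways.

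With an exponential weight function, the linear theory extends to every class of scores of finite VC dimension. We identify the limiting problem, and we find the necessary and sufficient condition for its solutions to be nondegenerate. No assumption is made on the majority distribution, and no bound is placed on the parameters.

Cross-entropy behaves differently because a nonlinear score can \emph{memorize} a minority observation, by placing a thin spike on it that misses the majority sample. The resulting reduction in the loss, suitably normalized, is a number $\rho$ that can be read off from the weight function. It is about $1/(\lambda n)$ if $\lambda>0$, but about $\log(N/n)/n$ for cross-entropy. Our first main result is that $\rho\to0$ is necessary and sufficient for a neural network of fixed architecture to be consistent. Sufficiency holds for all VC classes. For necessity it is not enough to exhibit a spike, since a spike on a negligible set would not affect classification. We show by a dimension argument that a network cannot form a spike while remaining close to a generic true score.

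Our second main result describes what the classifier becomes when $\rho$ is large. Hidden units memorize most efficiently at the edge of the minority sample, where they contribute nothing to the fit. We prove that, for infinitely many widths, \emph{all} units of a one-hidden-layer ReLU network move to the edge. What remains is the linear classifier of Owen's theorem, which uses nothing about the minority class but its mean. This happens once $(\log N)/n$ exceeds the relative entropy between the minority distribution and the worst-case alternative of \cite{gl}. In a correctly specified model, enlarging the majority sample can thus take the area under the ROC curve from nearly 1 to nearly $1/2$. For trees we find a partial collapse, in which a tree with $2K$ splits converges to a best tree with $K$ splits.

Earlier theory does not reach these effects. Goldman and Zhang \cite{goldman} develop inference for Owen's linear limit. Warton and Shepherd \cite{warton} and Fithian and Hastie \cite{fithian} relate it to point process likelihoods. Riou-Durand and Chopin \cite{riou} prove consistency of the closely related noise-contrastive estimator under compactness and integrability conditions. Aghbalou, Sabourin, and Portier \cite{aghbalou} obtain error bounds under growing imbalance for VC-type classes, using a bounded loss that is reweighted to balance the classes. Kato and Teshima \cite{kato} observe in experiments that flexible density ratio estimators blow up at the observations of one sample. The minority collapse of Fang et al.\ \cite{fang} is a different phenomenon, in which several minority classes merge under norm constraints.

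The closest precedent for our threshold is the unbounded likelihood of location-scale mixtures, noted by Kiefer and Wolfowitz \cite{kiefer}. Tanaka and Takemura \cite{tanaka} show that consistency is restored there if the scales are kept above $\exp(-n^c)$, $0<c<1$. In our problem the majority sample supplies the resolution limit. The use of thin slabs to memorize observations goes back to Baum \cite{baum}.

Section~\ref{s:setup} defines the losses and the quantity $\rho$. Section~\ref{s:exp} treats exponential weights with a fixed minority sample. Section~\ref{s:thresh} gives the consistency threshold, and Section~\ref{s:collapse} identifies the limits beyond it. The appendices contain the proofs.

\section{Discriminant Functions}
\label{s:setup}

\subsection{Weights and Score Classes}

We observe $x_1,\dots,x_n\in\R^d$ from the minority class and an i.i.d.\ sample $X_1,\dots,X_N$ from the majority distribution $F_0$. Write $P_n$ and $Q_N$ for the two empirical distributions, and also for averages over them. Following Eguchi and Copas \cite{eguchi} and Glasserman and Li \cite{gl}, a weight function $w$ assigns to a score $f:\R^d\to\R$ the loss
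\[
\bar C(f)=-\sum_{i=1}^nU(f(x_i))+\sum_{j=1}^NV(f(X_j)),\quad
U(u)=-\int_u^\infty w(s)\,ds,\quad V(u)=\int_{-\infty}^ue^sw(s)\,ds.
\]

\begin{condition}[Weight function]\label{c:w}
The function $w$ is positive and nonincreasing, $e^uw(u)$ is nondecreasing, and $U$ and $V$ are finite. For some $\lambda\in[0,1)$ and every $s$, $w(u+s)/w(u)\to e^{-\lambda s}$ as $u\to-\infty$.
\end{condition}

The weights in the main theorem of \cite{gl} all satisfy this condition. The leading examples are the exponential weights $w(u)=e^{-\lambda u}$, $\lambda\in(0,1)$, and the logistic weight $w(u)=1/(1+e^u)$, for which $\bar C$ is the cross-entropy.

\begin{condition}[Score class]\label{c:f}
$\F$ is a class of real-valued Borel functions, closed under $g\mapsto cg+c'$ for $c>0$ and $c'\in\R$. The class $\V$ of sets $\{g>t\}$, $g\in\F$, $t\in\R$, has finite VC dimension.
\end{condition}

We make the usual measurability assumptions of empirical process theory, which hold in all our examples. Condition~\ref{c:f} covers trees and tree ensembles of fixed size. It also covers the standard feedforward architectures of fixed size with unrestricted weights; see van den Dries \cite[Chapter 5]{vdd} and Kratsios et al.\ \cite{kratsios}.

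\subsection{Normalized Loss}

The best constant score is $a=\log(n/N)$, and we always assume $a\to-\infty$. Write $f=a+g$, and set
\[
w_a(t)=\frac{w(a+t)}{w(a)},\qquad
\ell_1(s)=-\int_0^sw_a(t)\,dt,\qquad
\ell_0(s)=\int_{-\infty}^se^tw_a(t)\,dt.
\]
Then $\bar C(a+g)=nw(a)J(g)-nU(a)$, where
\begin{equation}\label{J}
J(g)=P_n\ell_1(g)+Q_N\ell_0(g)
=\int_{-\infty}^\infty w_a(t)\big[e^tQ_N(g>t)-P_n(g>t)+\1\{t<0\}\big]\,dt.
\end{equation}
The integral is a form of the mixture representation of Schervish \cite{schervish}.

The infimum of $J$ need not be attained. A \emph{fitted score} is any $\hg\in\F$ with $J(\hg)\le\inf_\F J+o(1)$, for a deterministic tolerance $o(1)$. Our results apply to every choice of fitted scores.

Raising the score at one minority observation from $0$ to $\infty$ reduces $J$ by
\begin{equation}\label{rho}
\rho=\frac1n\int_0^\infty w_a(t)\,dt=\frac{-U(a)}{nw(a)}.
\end{equation}
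We call $\rho$ the \emph{memorization reward}. By Lemma~\ref{l:w}, $n\rho\to1/\lambda$, with $1/0=\infty$. For the logistic weight, direct calculation gives $n\rho\sim\log(N/n)$.

\section{Convergence Under Exponential Weights}
\label{s:exp}

In this section $x_1,\dots,x_n$ are fixed and $N\to\infty$. Let $\bar\F$ be the closure of $\F$ among functions with values in $[-\infty,\infty]$, under the distance $\int|\arctan g-\arctan h|\,d(F_0+P_n)$. Writing $\E_0$ for expectation under $F_0$, define
\[
H_\lambda(g)=\frac1\lambda P_ne^{-\lambda g}+\frac1{1-\lambda}\E_0e^{(1-\lambda)g},
\qquad
\delta_*=\inf_{g\in\F}F_0\Big(g\ge\min_ig(x_i)\Big).
\]

\begin{theorem}\label{t:exp}
Suppose Conditions \ref{c:w}--\ref{c:f} hold with $\lambda>0$, and that $w_a(t)\le Ce^{-\lambda t}$ for all $t\ge0$ and all sufficiently negative $a$. Let $F_0$ be arbitrary.
\begin{itemize}
\item[(i)] $H_\lambda$ attains its minimum on $\bar\F$, and the distance from $\hg$ to the set of minimizers tends to zero, a.s.
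\item[(ii)] If $\delta_*>0$, every minimizer is finite on a set of $F_0$-measure at least $\delta_*$. If $\delta_*=0$, the only minimizer equals $+\infty$ at $x_1,\dots,x_n$ and $-\infty$ elsewhere.
\end{itemize}
\end{theorem}

The condition $\delta_*>0$ says that $\F$ cannot isolate the \emph{entire} minority sample. It takes the place of the surrounding conditions in \cite{owen,gl}. For $g(x)=\alpha+\beta^\top x$, the first-order conditions for $H_\lambda$ give the tilting equation of \cite{gl}. In general, minimizing over the intercept leaves the objective
\[
\frac1\lambda\log P_ne^{-\lambda g}+\frac1{1-\lambda}\log\E_0e^{(1-\lambda)g},
\]
which appears in the variational formula for R\'enyi divergence of Birrell et al.\ \cite{birrell}.

\section{The Consistency Threshold}
\label{s:thresh}

To compare losses by what they learn, we now let $x_1,x_2,\dots$ be i.i.d.\ with distribution $F_1$, independent of $X_1,X_2,\dots$. We let $n\to\infty$, with $N=N_n$ and $N/n\to\infty$. Since $N_n$ may grow arbitrarily fast, this includes the regime in which $N\to\infty$ first. Write $\eta=\log(dF_1/dF_0)$ for the optimal score, $\E_1$ for expectation under $F_1$, and $D(\cdot\|\cdot)$ for relative entropy. The area under the ROC curve of a score $g$, with ties counted one half, is
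\begin{equation}\label{auc}
\AUC(g)=\frac12+\frac14\iint\sign\big(g(x)-g(y)\big)\big(e^{\eta(x)}-e^{\eta(y)}\big)\,dF_0(x)\,dF_0(y).
\end{equation}
Let $B$ be the closed unit ball in $\R^d$.

\begin{definition}[Network class]\label{d:net}
A class $\F=\{f_\theta:\theta\in\R^p\}$ of functions on $B$ satisfying Condition~\ref{c:f} is a network class if
\begin{itemize}
\item[(i)] $(\theta,x)\mapsto f_\theta(x)$ is continuous and is definable in an o-minimal expansion of the real field;
\item[(ii)] for every $x\in B$, some sequence in $\F$ tends to $+\infty$ at $x$ and to $0$ almost everywhere.
\end{itemize}
\end{definition}

Fully connected networks of any depth with an affine output are network classes, provided the first hidden layer has at least three ReLU units, or at least two sigmoid or tanh units. These activations are all definable in the real exponential field. For (ii), let $u$ be a nonconstant affine function vanishing at $x$. Three ReLU units form the hat $(1/j-|u|)_+$, and two sigmoidal units form $\sigma(j^2u+j)-\sigma(j^2u-j)$. Pass this function through one unit in each later layer, subtract the output that a zero input would produce, multiply by $j^2$, and let $j\to\infty$.

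\begin{theorem}\label{t:thresh}
Suppose Conditions \ref{c:w}--\ref{c:f} hold.
\begin{itemize}
\item[(i)] If $\rho\to0$, $\eta\in\F$, and $\E_0e^{2\eta}<\infty$, then $\hg\to\eta$ in $F_0$-measure and $\AUC(\hg)\to\AUC(\eta)$, a.s.
\item[(ii)] Let $\F$ be a network class, and let $F_0$ have a positive density on $B$. There is a nonempty open set $\Theta\subset\R^p$, depending only on $\F$, with the following property. If $\eta=cf_\theta+c'$ with $\theta\in\Theta$ and $c>0$, and if
\[
\limsup_{n\to\infty}\rho>D(F_1\|F_0),
\]
then, a.s., $\hg$ does not converge to $\eta$ in measure. If $f_\theta(x)$ is real analytic in $\theta$, then $\Theta$ has full Lebesgue measure.
\end{itemize}
\end{theorem}

In (ii), $D(F_1\|F_0)$ can be made arbitrarily small by taking $c$ small. The two parts therefore match.

\begin{corollary}\label{c:iff}
Suppose Condition~\ref{c:w} holds, $\F$ is a network class, and $F_0$ has a positive density on $B$. The fitted score is consistent for every $F_1$ with $\eta\in\F$ if and only if $\rho\to0$. This always holds if $\lambda>0$. For cross-entropy it holds if and only if $\log N=o(n)$.
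\end{corollary}

The corollary also tells us how much rebalancing is needed. Suppose the minority terms in $\bar C$ are multiplied by $c_n\ge1$, with $c_nn/N\to0$. Then (\ref{J}) and the proof of Theorem~\ref{t:thresh} apply with $a=\log(c_nn/N)$. Weighted cross-entropy is thus consistent if and only if $\log(N/c_n)=o(n)$.

\section{Collapse Under Cross-Entropy}
\label{s:collapse}

We now take $w$ to be the logistic weight and identify the limit of $\hg$ when $\rho$ is large. The model need not be correctly specified.

\begin{condition}[Densities]\label{c:d}
$F_0$ and $F_1$ are supported on $B$, where they have densities bounded away from zero and infinity.
\end{condition}

\subsection{ReLU Networks}

Let $\NN_m$ be the class of networks with a linear term and $m$ hidden units,
\begin{equation}\label{net}
f(x)=\alpha+\beta^\top x+\sum_{k=1}^ms_k\,(v_k(x))_+,\qquad s_k\in\{-1,1\},\quad v_k\text{ affine}.
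\end{equation}
The magnitudes of the output weights are absorbed in the $v_k$. Let $\A_m\subset\NN_m$ be the additive networks, in which each $v_k$ depends on a single coordinate. For $d=1$ the two classes coincide.

For $d\ge2$, our result involves the number of generic points that a network can memorize. A \emph{cap} is a set $\Gamma=\{x\in B:e^\top x>c\}$, with $|e|=1$ and $|c|<1$.

\begin{definition}[Isolation capacity]\label{d:K}
Let $S_r(b,m,\Gamma)$ be the set of $(y_1,\dots,y_b)\in B^b$ for which some $f\in\NN_m$ vanishes on $\Gamma$, is positive at every $y_i$, and is such that $\{x\in B:f(x)>0\}$ contains no ball of radius $r$. Let $S(b,m,\Gamma)=\bigcap_{r>0}S_r(b,m,\Gamma)$. Then $K(m)$ is the largest $b$ such that $S(b,m,\Gamma)$ has nonempty interior for some cap $\Gamma$, and
\[
\M_d=\{m\ge2:K(m+1)<K(m)+d\}.
\]
\end{definition}

\begin{lemma}\label{l:K}
For every $d\ge2$, $K(m)$ is finite, and the set $\M_d$ is infinite and contains $2$.
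\end{lemma}

The set $\M_d$ depends only on the dimension. As in \cite{owen,gl}, let $\psi(\beta)=\log\E_0e^{\beta^\top X}$, and define $\beta_*$, $g_*$, and $F_*$ by
\begin{equation}\label{star}
\nabla\psi(\beta_*)=\E_1X,\qquad g_*(x)=\beta_*^\top x-\psi(\beta_*),\qquad dF_*=e^{g_*}dF_0.
\end{equation}
There is a unique solution because $\E_1X$ is interior to $B$. The score $g_*$ is the infinitely imbalanced limit of linear logistic regression, with the population mean in place of the sample mean.

\begin{theorem}\label{t:net}
Suppose $w$ is the logistic weight, Condition~\ref{c:d} holds, and
\begin{equation}\label{above}
\liminf_{n\to\infty}\frac{\log N}{n}>D(F_1\|F_*).
\end{equation}
Suppose that either
\begin{itemize}
\item[(i)] $d\ge2$ and $\F=\NN_m$ with $m\in\M_d$, or
\item[(ii)] $d\ge1$ and $\F=\A_m$ with $m$ even.
\end{itemize}
Then $F_0(|\hg-g_*|>\epsilon)\to0$ in probability, for every $\epsilon>0$.
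\end{theorem}

To see the mechanism, take an affine function $u$ vanishing at $d$ minority observations. The two-unit network
\begin{equation}\label{tent}
(u+\delta)_+-2u_+
\end{equation}
is positive only on the slab $|u|<\delta$. It is zero on one side of the slab and negative on the other. If there are no minority observations on the negative side, a large multiple of (\ref{tent}) earns $d\rho$ at no cost. A slab through the middle of the sample needs a third unit to bring the score back. Networks with many units can memorize in more intricate ways, and we do not determine $K(m)$. The proof shows instead that a unit left in the interior would allow \emph{one} additional unit to memorize $d$ additional points, which is impossible for $m\in\M_d$.

The constant in (\ref{above}) cannot be reduced in general.

\begin{proposition}\label{p:sharp}
Suppose $w$ is the logistic weight, Condition~\ref{c:d} holds, $\F=\A_2$, and $\eta\in\F$. If $(\log N)/n$ converges to a limit smaller than $D(F_1\|F_*)$, then $\hg\to\eta$ in measure, a.s.
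\end{proposition}

\subsection{An Example}

Let $F_0$ be uniform on $B$, and let $\eta(x)=-R|x^1-\epsilon|+\text{const}$, where $x^1$ is the first coordinate and $\epsilon>0$ is small. One hidden unit represents $\eta$ exactly. For large $R$, the minority class concentrates near the hyperplane $x^1=\epsilon$, and $\beta_*$ is a positive multiple of the first coordinate vector. As $R\to\infty$, $\AUC(\eta)\to1$ and $\AUC(g_*)\to F_0(x^1<\epsilon)$. We may therefore fix $\epsilon$ and $R$ so that
\[
\AUC(\eta)>0.99,\qquad\AUC(g_*)<0.51.
\]
Fit any of the networks in Theorem~\ref{t:net}, however wide, by cross-entropy. If $\log N=o(n)$, its AUC converges to the first value. Under (\ref{above}), its AUC converges to the second, by (\ref{auc}) and because the level sets of $g_*$ are null. With an exponential weight, the same network and the same data give the first value in both cases.

\subsection{Trees}

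Let $\T_m$ be the class of functions that are constant on the leaves of a binary tree with at most $m$ axis-parallel splits. Define
\[
J_\infty(g)=\E_0e^g-\E_1g.
\]
This population objective is uniquely minimized by $\eta$. If $e^g$ is the $F_0$-density of a distribution $F_g$, then $J_\infty(g)-J_\infty(\eta)=D(F_1\|F_g)$.

\begin{theorem}\label{t:tree}
Suppose $w$ is the logistic weight, Condition~\ref{c:d} holds, $\F=\T_{2K}$, and
\[
\liminf_{n\to\infty}\frac{\log N}{n}>\inf_{\T_K}J_\infty-J_\infty(\eta).
\]
Then the distance in measure from $\hg$ to the set of minimizers of $J_\infty$ over $\T_K$ tends to zero in probability.
\end{theorem}

A tree memorizes an observation by placing two nearly identical splits around it. The pair still divides the feature space, which is why half of the splits remain useful.

\section{Concluding Remarks}

For linear scores, the left-tail exponent of the weight function selects one of a family of limits. For trees and neural networks, it determines whether the classifier survives infinite imbalance at all. Exponential weights keep the reward for memorizing an observation of order $1/n$. Cross-entropy lets the reward grow with the majority sample, until it exceeds the value of the nonlinear structure in the data.

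Our results concern approximate global minimizers of an unpenalized loss over a fixed class. A penalty on the network weights, a minimum leaf size, or the choice of optimization algorithm may prevent the spikes from forming. We have also left open which widths belong to $\M_d$ when $d\ge2$, and what the limit is at the other widths. Corollary~\ref{c:iff} shows that consistency fails at all of those widths too.

\appendix

\section{Preliminaries}

Throughout, $C$ and $c$ denote positive constants that do not depend on $n$ or $N$ and may change from line to line.

\begin{lemma}\label{l:w}
Under Condition~\ref{c:w}, $w_a(t)\to e^{-\lambda t}$ locally uniformly and $n\rho\to1/\lambda$. For any $\lambda'\in(\lambda,1)$ and all sufficiently negative $a$, we have $w_a(t)\le1$ for $t\ge0$, $w_a(t)\le Ce^{-\lambda't}$ for $t\le0$, and $n\rho\le\log N+C$.
\end{lemma}

\begin{proof}
Local uniformity and the bound for $t\ge0$ follow from monotonicity. The bound for $t\le0$ follows by iterating $w(u-1)\le e^{\lambda'}w(u)$, which holds for all sufficiently negative $u$. Splitting (\ref{rho}) at $t=|a|$ gives $n\rho\le|a|+|U(0)|/w(0)$.

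If $\lambda=0$, Fatou's lemma gives $n\rho\to\infty$. If $\lambda>0$, a similar iteration gives $w_a(t)\le Ce^{-\lambda t/2}$ for $0\le t\le u_0-a$, for some $u_0$. Dominated convergence applies on this range, and the rest of the integral is $|U(u_0)|/w(a)\to0$.
\end{proof}

\begin{lemma}\label{l:vc}
Suppose Condition~\ref{c:f} holds.
\begin{itemize}
\item[(a)] For any finite measure $\mu$, every sequence in $\F$ has a subsequence that converges $\mu$-a.e.\ to a function with values in $[-\infty,\infty]$.
\item[(b)] Almost surely, $\sup_\V|Q_N-F_0|\to0$ as $N\to\infty$, and $\sup_\V|P_n-F_1|\to0$ as $n\to\infty$.
\item[(c)] Almost surely, for all large $n$ and $N$ and all $A\in\V$,
\[
F_0(A)\le2Q_N(A)+\frac{C\log N}{N},\qquad P_n(A)\le2F_1(A)+\frac{C\log n}{n}.
\]
\item[(d)] There is a constant $\kappa$ such that, a.s.\ for all large $n$, every $A\in\V$ with $F_1(A)\le n^{-2}$ has $P_n(A)\le\kappa/n$.
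\end{itemize}
\end{lemma}

\begin{proof}
A VC class of sets is totally bounded in $L^1(\mu)$ (van der Vaart and Wellner \cite[Theorem 2.6.4]{vw}). Up to a constant and an arbitrarily small uniform error, $\arctan g$ is a fixed linear combination of finitely many indicators $\1\{g>t\}$. So $\{\arctan g:g\in\F\}$ is totally bounded, which gives (a). Part (b) is the Vapnik--Chervonenkis theorem. Part (c) follows from the relative deviation bounds in Boucheron, Bousquet, and Lugosi \cite[Theorem 5.1]{bbl}, with failure probabilities $n^{-2}$ and $N^{-2}$.

For (d), let $\nu$ be the VC dimension, and extend the sample to $n^2$ points. If the assertion fails for a set $A$, then with conditional probability at least $(1-n^{-2})^{n^2}\ge1/4$ none of the new points falls in $A$. In that case $\V$ picks out an index set of size at least $\kappa$ contained in $\{1,\dots,n\}$. The class picks out at most $(n^2+1)^\nu$ index sets. Under a random permutation, a given set of size at least $\kappa$ lands in $\{1,\dots,n\}$ with probability at most $n^{-\kappa}$. The failure probability is thus at most $4(n^2+1)^\nu n^{-\kappa}$, which is summable for $\kappa=2\nu+2$.
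\end{proof}

By (b), $P_n\phi(g)-\E_1\phi(g)$ and $Q_N\phi(g)-\E_0\phi(g)$ tend to zero uniformly in $g\in\F$, for every bounded continuous monotone $\phi$. We use this fact without further comment.

\section{Proofs for Section~\ref{s:exp}}

\begin{proof}[Proof of Theorem~\ref{t:exp}]
(i) The set $\bar\F$ is compact by Lemma~\ref{l:vc}(a). The function $H_\lambda$ is lower semicontinuous by Fatou's lemma and finite at constants, so it has a minimizer $g^\circ$, with $H_\lambda(g^\circ)<\infty$. Let $L(s)=\int_s^\infty w_a(t)\,dt$, so that
\[
\tilde J(g):=J(g)+n\rho=P_nL(g)+Q_N\ell_0(g).
\]
For each $M$, $L(s)\to e^{-\lambda s}/\lambda$ uniformly on $[-M,\infty]$, and $\ell_0(s)\to e^{(1-\lambda)s}/(1-\lambda)$ uniformly on $[-\infty,M]$.

Take a sequence in $\F$ converging to $g^\circ$ $(F_0+P_n)$-a.e. Almost surely it converges at every observation, so $\inf_\F\tilde J\le\tilde J(g^\circ)$ for every $N$. The hypothesis on $w_a$ gives $\ell_0(s)\le\ell_0(s\wedge M)+Ce^{(1-\lambda)s}\1\{s>M\}$. Applying the strong law of large numbers and letting $M\to\infty$, we get $\limsup\tilde J(\hg)\le H_\lambda(g^\circ)$.

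If $\hg\to g$ along a subsequence, then
\[
\tilde J(\hg)\ge P_nL(\hg\vee-M)+Q_N\ell_0(\hg\wedge M)
\to\frac{P_ne^{-\lambda(g\vee-M)}}{\lambda}+\frac{\E_0e^{(1-\lambda)(g\wedge M)}}{1-\lambda}.
\]
Letting $M\to\infty$ gives $H_\lambda(g)\le H_\lambda(g^\circ)$. Every limit point is thus a minimizer, and compactness yields (i).

(ii) By the reverse Fatou lemma, $F_0(g\ge\min_ig(x_i))\ge\delta_*$ for all $g\in\bar\F$. If $H_\lambda(g)<\infty$, then $\min_ig(x_i)>-\infty$ and $g<\infty$ $F_0$-a.e. This proves the first claim.

If $\delta_*=0$, choose $g_j\in\F$ with $\min_ig_j(x_i)=0$ and $F_0(g_j\ge0)\to0$. Then choose $\epsilon_j>0$ with $F_0(g_j>-2\epsilon_j)\to0$. The functions $j(g_j+\epsilon_j)/\epsilon_j$ converge to the function in the statement, which is the only zero of $H_\lambda$.
\end{proof}

\section{Proofs for Section~\ref{s:thresh}}

For $M\in(0,\infty]$, define
\[
I_M(g)=\int_{-M}^Me^{-\lambda t}\big[e^tF_0(g>t)-F_1(g>t)+\1\{t<0\}\big]\,dt.
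\]
For finite $M$, Fubini's theorem gives
\begin{equation}\label{regret}
I_M(g)-I_M(\eta)=\E_0\int_{-M}^Me^{-\lambda t}\,|e^t-e^\eta|\,\1\{t\text{ lies between }g\text{ and }\eta\}\,dt\ge0.
\end{equation}
The part of the integral in (\ref{J}) over $[-M,M]$ equals $I_M(g)+o(1)$, uniformly in $g\in\F$, a.s. The part over $(-\infty,-M)$ is nonnegative.

\subsection{Sufficiency}

\begin{proof}[Proof of Theorem~\ref{t:thresh}(i)]
We first bound the part of (\ref{J}) over $(M,\infty)$ from below. Write $A_t=\{g>t\}$. The integrand is at least $-w_a(t)P_n(A_t)$, and it is nonnegative unless $Q_N(A_t)<e^{-t}$. For such $t$, the Cauchy--Schwarz inequality and Lemma~\ref{l:vc}(c) give
\[
F_1(A_t)\le C\Big(e^{-t/2}+\sqrt{\tfrac{\log N}{N}}\Big),\qquad
P_n(A_t)\le C\Big(e^{-t/2}+\sqrt{\tfrac{\log n}{n}}\Big).
\]
If $N\le n^5$, then $\int_0^\infty w_a\le C\log n$, so the contribution is at least $-Ce^{-M/2}-o(1)$. If $N>n^5$, the same bound holds for the range $t\le(\log n)^2$. For larger $t$ we then have $F_1(A_t)\le n^{-2}$, so by Lemma~\ref{l:vc}(d) the contribution is at least $-\kappa\rho$. In both cases,
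\begin{equation}\label{lower}
J(g)\ge I_M(g)-Ce^{-M/2}-\kappa\rho-o(1),\qquad\text{uniformly in }g\in\F.
\end{equation}

By Lemma~\ref{l:w}, $|\ell_1(\eta)|\le C(e^\eta+e^{-\eta})$ and $\ell_0(\eta)\le C+e^\eta$. These bounds are integrable under $F_1$ and $F_0$, respectively. Truncation and the strong law therefore give $J(\eta)\to I_\infty(\eta)=\lim_MI_M(\eta)$, which is finite. Since $J(\hg)\le J(\eta)+o(1)$ and $\rho\to0$, (\ref{lower}) implies
\[
\limsup_{n\to\infty}\,[I_M(\hg)-I_M(\eta)]\le I_\infty(\eta)-I_M(\eta)+Ce^{-M/2}.
\]
The right side vanishes as $M\to\infty$. By (\ref{regret}), the left side is nonnegative and nondecreasing in $M$, so it is zero for every $M$.

For $\epsilon\in(0,1)$, the inner integral in (\ref{regret}) is bounded away from zero on the set where $|\eta|\le M-1$ and $|g-\eta|\ge\epsilon$. Hence $\hg\to\eta$ in measure. Convergence of the AUC follows from (\ref{auc}) by dominated convergence.
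\end{proof}

\subsection{Necessity}

Call $g\in\F$ \emph{rigid} if every sequence in $\F$ that converges to $g$ in measure is uniformly bounded above on $B$. Equivalently, some neighborhood of $g$ in $\F$, in the topology of convergence in measure, is uniformly bounded above. Rigidity is preserved by $g\mapsto cg+c'$, $c>0$.

The next lemma counts dimensions through evaluation maps, as in the notion of functional dimension of Grigsby et al.\ \cite{grigsby}. Bioli et al.\ \cite{bioli} prove a related stability property for irreducible shallow tanh networks. We use the following facts about o-minimal structures (van den Dries \cite[Chapters 4 and 7]{vdd}). A definable map on an open set is $C^1$ outside a closed definable set of lower dimension. Definable maps do not increase dimension, and a definable $C^1$ map of rank at most $k$ has an image of dimension at most $k$. For a nonempty definable set $A$, $\dim(\bar A\setminus A)<\dim A$.

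\begin{lemma}\label{l:rigid}
For a network class, $\Theta=\{\theta:f_\theta\text{ is rigid}\}$ is open and nonempty. It has full measure if $f_\theta(x)$ is real analytic in $\theta$.
\end{lemma}

\begin{proof}
Openness follows from the neighborhood formulation and the continuity of $\theta\mapsto f_\theta$.

\emph{Step 1: evaluation points.} For a tuple $z=(z_1,\dots,z_s)\in B^s$, set $E_z(\theta)=(f_\theta(z_1),\dots,f_\theta(z_s))$. Let $Y_z\subset\R^s$ be the set of limits of $E_z(\theta_j)$ along sequences with $\max_Bf_{\theta_j}\to\infty$. The relation $E_z(\theta)\in Y_z$ is definable in $(\theta,z)$, hence Borel.

If $\theta\notin\Theta$, then some sequence with $\max_Bf_{\theta_j}\to\infty$ converges to $f_\theta$ a.e., so $E_z(\theta)\in Y_z$ for almost every $z$. By Fubini's theorem, almost every $z$ satisfies
\begin{equation}\label{fub}
E_z(\theta)\in Y_z\quad\text{for almost every }\theta\notin\Theta.
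\end{equation}
Drawing an i.i.d.\ uniform sequence, we obtain a countable dense set $Z\subset B$ such that (\ref{fub}) holds for every tuple of distinct points of $Z$.

For a nonempty open $O\subset\R^p$, let $k(O)$ be the largest rank of the derivative of $E_z$, over tuples $z$ from $Z$ and points of $O$ near which $E_z$ is $C^1$. Let $k=k(\R^p)$. Since $\F$ has more than one element, $k\ge1$.

\emph{Step 2: every $O$ has a nonempty open subset on which $f_\theta$ is determined by at most $k$ evaluations.} Choose $j=k(O)$ evaluations with independent differentials at some point of $O$. Complete them to definable $C^1$ coordinates $t_1,\dots,t_p$ near that point, ranging over a box.

Fix $z'\in Z$. By the maximality of $j$, the derivatives of $f_\theta(z')$ with respect to $t_{j+1},\dots,t_p$ vanish wherever this function is $C^1$. On almost every line parallel to one of these axes, the function is therefore continuous with zero derivative outside a finite set, and hence constant. By continuity, $f_\theta(z')$ depends only on $t_1,\dots,t_j$. Because $Z$ is dense, so does $f_\theta$.

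\emph{Step 3: the dimension count.} Choose a $k$-tuple $z$ from $Z$ such that $E_z$ is a $C^1$ submersion on a nonempty open set $W$. The map
\[
\Psi(\theta)=\Big(E_z(\theta),\ \frac1{1+(\max_Bf_\theta)_+}\Big)\in\R^{k+1}
\]
is continuous and definable, and it depends on $\theta$ only through $f_\theta$. By Step 2, every open set has an open subset whose image has dimension at most $k$. So $\Psi$ is nowhere a submersion, and its rank is at most $k$ on the dense open set where it is $C^1$. By continuity, $\dim\Psi(\R^p)\le k$.

The set $Y_z\times\{0\}$ lies in the closure of $\Psi(\R^p)$ and is disjoint from $\Psi(\R^p)$. Thus $\dim Y_z<k$, and $W\cap E_z^{-1}(Y_z)$ is a null set. By (\ref{fub}), almost every point of $W$ belongs to $\Theta$. In the analytic case, a nonzero minor of the derivative of $E_z$ vanishes only on a null set, so $W$ may be taken to have full measure.
\end{proof}

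\begin{proof}[Proof of Theorem~\ref{t:thresh}(ii)]
Take $\Theta$ from Lemma~\ref{l:rigid}, so that $\eta$ is rigid. Since $\limsup\rho>0$, Lemma~\ref{l:w} gives $\lambda=0$. It follows that $I_\infty(\eta)=\E_0e^\eta-\E_1\eta=1-D(F_1\|F_0)$.

Apply Definition~\ref{d:net}(ii) at $x_1$. The other observations are independent of $x_1$ and have densities, so a.s.\ the resulting sequence tends to zero at all of them. Therefore
\begin{equation}\label{spike}
J(\hg)\le-\rho+\ell_0(0)+o(1)=1-\rho+o(1).
\end{equation}
Suppose $\hg\to\eta$ in measure. By rigidity, the functions $\hg$ are uniformly bounded above. For all large $M$, the integrand in (\ref{J}) then vanishes for $t>M$, and
\[
J(\hg)\ge I_M(\hg)-o(1)\ge I_M(\eta)-o(1).
\]
Letting $M\to\infty$ gives $\liminf J(\hg)\ge1-D(F_1\|F_0)$, which contradicts (\ref{spike}).
\end{proof}

\section{Proofs for Section~\ref{s:collapse}}

In this appendix, $w$ is the logistic weight, Condition~\ref{c:d} holds, and $\liminf\rho=\liminf(\log N)/n>0$. In particular, $N\ge e^{cn}$. All sets of feature vectors are taken within $B$, and $\|\cdot\|$ is the supremum norm on $B$. Set
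\[
t_n=(\log n)^2,\qquad\zeta=n^{-4}.
\]
We work on an event of probability one on which Lemma~\ref{l:vc} applies, the sequence $x_1,x_2,\dots$ is dense in $B$, and no two observations share a coordinate. By the Borel--Cantelli lemma, we may also assume for large $n$ that $x_1,\dots,x_n$ are more than $2\zeta$ apart in every coordinate and more than $d\zeta$ from the boundary of $B$.

\subsection{Reduction to Counting}

We begin with a tail bound. Since $\hg-1\in\F$ and $\ell_1$ is 2-Lipschitz,
\[
Q_N[\ell_0(\hg)-\ell_0(\hg-1)]\le2+o(1).
\]
For $0\le t\le t_n$ and $s>t$, we have $\ell_0(s)-\ell_0(s-1)\ge e^{t-1}w_a(t-1)\ge e^{t-1}/2$. Thus $Q_N(\hg>t)\le Ce^{-t}$. Lemma~\ref{l:vc} now gives, for $0\le t\le t_n$,
\begin{equation}\label{tails}
\vol\{\hg>t\}\le Ce^{-t},\qquad
P_n(\hg>t)\le Ce^{-t}+\frac{C\log n}{n},\qquad
P_n(\hg>t_n)\le\frac\kappa n.
\end{equation}

Let $\Lambda=1+P_n\hg_-$, where $\hg_-$ is the negative part, and let $T=\sqrt n\,\Lambda$. We say that $x_i$ is \emph{memorized} if $\hg(x_i)>T$, and we write $b_n$ for the number of memorized observations.

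For every fixed set $\Gamma$ of positive volume, there is a $C$ such that, for large $n$,
\begin{equation}\label{affine}
\text{if $\hg$ equals an affine function $G$ on $\Gamma$, then }\|G\|\le C\Lambda.
\end{equation}
Indeed, $F_1(\hg\le-t\Lambda)\le1/t+o(1)$ by Markov's inequality. With (\ref{tails}), this shows that $|\hg|\le t\Lambda$ on at least half of $\Gamma$, for a large fixed $t$. A nonzero affine function satisfies $\vol\{|G|\le\epsilon\|G\|\}\le C\epsilon$, and (\ref{affine}) follows.

\begin{lemma}\label{l:count}
Suppose that, along some sequence of values of $n$, an integer $K$ and a class $\G$ of bounded functions have the following properties.
\begin{itemize}
\item[(A)] $\limsup\,(\inf_\F J+K\rho)\le\inf_\G J_\infty$.
\item[(B)] $b_n\le K$ for all large $n$.
\item[(C)] If, along a subsequence, $b_n=K$, $\Lambda$ is bounded, and $\hg$ converges in measure to a finite function $g$, then $g$ agrees a.e.\ with a member of $\G$.
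\end{itemize}
If $\liminf\rho>\inf_\G J_\infty-J_\infty(\eta)$, then every limit point of $\hg$ along the sequence is a minimizer of $J_\infty$ over $\G$.
\end{lemma}

\begin{proof}
Fix $M\ge0$. We have $P_n\ell_1(\hg)=P_n\ell_1(\hg\wedge M)-\int_M^\infty w_a(t)P_n(\hg>t)\,dt$. Splitting the integral at $t_n$ and $T$, and using (\ref{tails}), we get
\begin{equation}\label{key}
J(\hg)+b_n\rho\ge P_n\ell_1(\hg\wedge M)+Q_N\ell_0(\hg\wedge M)-Ce^{-M}-\frac{\kappa\Lambda}{\sqrt n}-o(1).
\end{equation}
The left side is bounded above, by (A) and (B). For $M=0$, the right side is at least $\Lambda(1-\kappa/\sqrt n)-C$, because $\ell_1(s)\ge-s$ for $s\le0$. So $\Lambda$ is bounded.

Take a subsequence along which $\hg\to g$ in measure and $b_n=b$ is constant. For any $M'>0$, the first two terms on the right of (\ref{key}) have lower limit at least $-\E_1[(g\wedge M)\vee-M']+\E_0e^{g\wedge M}$. The function $g_+$ is integrable by (\ref{tails}). Letting $M'\to\infty$ and then $M\to\infty$ gives
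\begin{equation}\label{liminf}
\liminf\,(J(\hg)+b\rho)\ge J_\infty(g).
\end{equation}
In particular, $g$ is finite a.e. By (A),
\[
J_\infty(\eta)\le J_\infty(g)\le\inf_\G J_\infty-\liminf\,(K-b)\rho.
\]
The hypothesis on $\rho$ forces $b=K$. Then $g\in\G$ by (C), and the last display shows that $g$ is a minimizer.
\end{proof}

For Theorem~\ref{t:net}, we take $\G$ to be the affine functions. The unique minimizer of $J_\infty$ over $\G$ is $g_*$, and $J_\infty(g_*)-J_\infty(\eta)=D(F_1\|F_*)$. Call a network $f\in\F$ a \emph{witness} if it is positive at $K$ minority observations, zero at the other minority observations, and nonpositive at all majority observations. If a witness exists, then letting $s\to\infty$ in $g_*+sf\in\F$ gives
\[
\inf_\F J\le-K\rho+J(g_*)+O(1/n).
\]
Since $J(g_*)\to J_\infty(g_*)$, the existence of witnesses for all large $n$ implies (A).

\subsection{Additive Networks and Trees}

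\begin{proof}[Proof of Theorem~\ref{t:net}(ii)]
Let $m=2K$. Let $y_1<\dots<y_K$ be the $K$ largest first coordinates in the minority sample. Define $f(x)=0$ for $x^1\le y_1-\delta$, and $f(x)=\max_i(\delta-|x^1-y_i|)$ otherwise. This function has $2K$ knots, and it is a witness for small $\delta$. So (A) holds.

Write $\hg(x)=\sum_jg_j(x^j)$, where $g_j$ has $m_j$ knots and $\sum_jm_j\le2K$. The knots divide the line into at most $m_j+1$ pieces. Call a piece \emph{steep} if its slope exceeds $T$ in absolute value.

Suppose $x_i$ is memorized. We claim that, for some $j$, a piece of slope greater than $T$ meets $(x_i^j-\zeta,x_i^j)$ and a piece of slope less than $-T$ meets $(x_i^j,x_i^j+\zeta)$. Otherwise, every $g_j$ stays above $g_j(x_i^j)-T\zeta$ on one of its two intervals. Then $\hg\ge T(1-d\zeta)>t_n$ on a cube of volume $\zeta^d$, contrary to (\ref{tails}). The intervals belonging to different observations are disjoint, and the signs of these slopes alternate along each axis. There are therefore at least $2b_n$ steep pieces.

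Pass to a subsequence along which the $m_j$ are constant and all knots converge in $[-\infty,\infty]$. Let $h_j$ be the number of distinct limits in $(-1,1)$ of the knots of $g_j$. Each of the resulting $h_j+1$ intervals contains the $j$th side of a fixed box in $B$ that eventually avoids all knots. By (\ref{affine}), the corresponding pieces are not steep, and they are distinct. Counting pieces gives
\[
2b_n+\sum_jh_j\le2K.
\]
This proves (B). If $b_n=K$, then every $h_j$ is zero, so any finite limit of $\hg$ is affine. This proves (C). The result follows from Lemmas~\ref{l:count} and \ref{l:vc}(a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sharp}]
Let $\rho_0=\lim\rho$. If $\rho_0=0$, apply Theorem~\ref{t:thresh}(i). Otherwise, (B) and (C) hold with $K=1$ by the preceding proof, and $J(\hg)\le J_\infty(\eta)+o(1)$. So $\Lambda$ is bounded by (\ref{key}). By (\ref{liminf}), a limit point $g$ reached with $b_n=b$ satisfies $J_\infty(g)\le J_\infty(\eta)+b\rho_0$. If $b=1$, then $g$ is affine, which contradicts $\rho_0<D(F_1\|F_*)$. Hence $b=0$ and $g=\eta$.
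\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:tree}]
We apply Lemma~\ref{l:count} with $\G=\T_K$.

For (A), take $g\in\T_K$. After deleting null leaves and adding redundant splits, we may assume that $g$ has exactly $K$ splits and that all its leaves have positive volume. Working down from the root, move each threshold slightly so that the split passes through a point of the sequence $x_1,x_2,\dots$ interior to the cell being split. This gives a tree $g'$ with $J_\infty(g')$ arbitrarily close to $J_\infty(g)$. For large $n$, replace each split by two that enclose the chosen point and no other observation, and let the values on the $K$ new leaves tend to infinity. We get $\inf_\F J\le-K\rho+J_\infty(g')+o(1)$, which proves (A).

By (\ref{tails}), the leaf containing a memorized observation has volume at most $Ce^{-t_n}<\zeta^d$. In some coordinate, both ends of this leaf therefore lie within $\zeta$ of the observation. The two ends come from two splits. By the spacing of the sample, neither split serves another observation in this way, and the leaf contains no other minority observation. So $2b_n\le2K$, which is (B).

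If $b_n=K$, remove each of these $K$ leaves together with its parent split. The result belongs to $\T_K$ and differs from $\hg$ on a set of vanishing volume. A finite limit in measure of members of $\T_K$ belongs to $\T_K$, as one sees by fixing the shape of the tree and letting the thresholds converge. This proves (C).
\end{proof}

\subsection{Isolation Capacity}

From now on, $d\ge2$. The \emph{inradius} of a set is the supremum of the radii of the balls it contains. For any semialgebraic family of subsets $A$ of a fixed ball,
\begin{equation}\label{inr}
\vol(A)\le C\cdot\text{inradius}(A).
\end{equation}
To see this, note that every point of $A$ is within the inradius of $\partial A$, and that $\partial A$ lies in the zero set of a nonzero polynomial of bounded degree. By Wongkew \cite{wongkew}, the $r$-neighborhood of such a zero set has volume at most $Cr$ within a fixed ball.

\begin{proof}[Proof of Lemma~\ref{l:K}]
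If $S(b,m,\Gamma)$ has nonempty interior, it contains a tuple of interior points $y_1,\dots,y_b$, no $d+1$ of which lie on a hyperplane. Choose $\delta>0$ such that the $\delta$-balls around the $y_i$ lie in $B$ and no hyperplane meets $d+1$ of them. Take $r$ smaller than $\delta/2$ and smaller than the inradius of every simplex formed by $d+1$ of the points. Let $f$ be as in Definition~\ref{d:K}, with $q$ units of positive sign and $m-q$ units of negative sign.

If no hyperplane of a negative unit meets the $\delta$-ball around $y_i$, then $f$ is convex on that ball. It is then positive on a half-ball, which is impossible. So $b\le d(m-q)$.

The activation patterns of the positive units partition $B$ into at most $2^q$ convex cells, and $f$ is concave on each. The positive set of $f$ within a cell is convex, so it contains at most $d$ of the points. In at least one cell, $f$ vanishes on an open set and is therefore nonpositive. So $b\le d(2^q-1)$. We conclude that
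\[
K(m)\le d\max_{0\le q\le m}\min\{2^q-1,\ m-q\}.
\]
Hence $dm-K(m)\to\infty$, and $K(m+1)-K(m)<d$ infinitely often. The bound also gives $K(3)\le d$, whereas (\ref{tent}) gives $K(2)\ge d$. So $2\in\M_d$.
\end{proof}

The next two lemmas show that $K(m)$ is the number of observations that can be isolated in the random minority sample.

\begin{lemma}\label{l:upper}
Almost surely, for every $m\ge2$, cap $\Gamma$, and constant $C$, the following holds for all large $n$. If $f\in\NN_m$ vanishes on $\Gamma$ and $\vol\{f>0\}\le Ce^{-t_n}$, then $f$ is positive at no more than $K(m)$ of $x_1,\dots,x_n$.
\end{lemma}

\begin{proof}
Every cap contains a member of a fixed countable family of caps, so it suffices to treat one $\Gamma$. Let $b=K(m)+1$. By the Tarski--Seidenberg theorem, the sets $S_r=S_r(b,m,\Gamma)$ form a semialgebraic family. As $r\downarrow0$, they decrease to a semialgebraic set with empty interior, so their volumes and inradii tend to zero. The inradius of $S_r$ is a semialgebraic function of $r$, and it is therefore $O(r^\gamma)$ for some $\gamma>0$. By (\ref{inr}), $\vol(S_r)=O(r^\gamma)$.

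Take $r_n=e^{-t_n/(2d)}$. The probability that some $b$-tuple of distinct minority observations lies in $S_{r_n}$ is $O(n^br_n^\gamma)$, which is summable. For large $n$, a set of volume at most $Ce^{-t_n}$ contains no ball of radius $r_n$.
\end{proof}

The proof of the matching lower bound uses caps of volume about $1/n$, a standard device in the study of random polytopes (B\'ar\'any and Larman \cite{barany}).

\begin{lemma}\label{l:lower}
For $\F=\NN_m$, $m\ge2$, and $K=K(m)$, a witness exists with probability tending to one.
\end{lemma}

\begin{proof}
There are a cap $\Gamma$ and disjoint open balls $O_1,\dots,O_K$ with $O_1\times\dots\times O_K\subset S(K,m,\Gamma)$. The balls lie in $\Omega=B\setminus\Gamma$. After a rotation, $\Omega=\{x\in B:x^1\ge c_0\}$, with $c_0>-1$. Writing $x=(x^1,x')$, define for $|\tau|<1$
\[
\Phi_\tau(x)=\frac{\big(x^1+\tau,\ \sqrt{1-\tau^2}\,x'\big)}{1+\tau x^1}.
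\]
This is a bijection of $B$, with inverse $\Phi_{-\tau}$ and Jacobian $(1-\tau^2)^{(d+1)/2}(1+\tau x^1)^{-(d+1)}$. If $f\in\NN_m$, then by positive homogeneity of the ReLU,
\[
f^\tau(x)=(1-\tau x^1)\,f(\Phi_{-\tau}(x))
\]
also belongs to $\NN_m$.

Choose $\tau>0$ with $(1-\tau^2)^{(d+1)/2}=1/n$. Then $\Phi_\tau(\Omega)$ and all the $\Phi_\tau(O_i)$ have volume between $c/n$ and $C/n$, and $\Phi_\tau(\Omega)$ shrinks to a boundary point of $B$. For any fixed $M$ and large $n$, there are $M$ disjoint rotated copies of this configuration. Call a copy \emph{good} if each image of an $O_i$ contains exactly one minority observation and the rest of the image of $\Omega$ contains none.

The counts in these $M(K+1)$ disjoint sets are within $o(1)$ in total variation of independent Poisson variables. Their means are bounded above, and those for the images of the $O_i$ are bounded below, by constants that do not depend on $M$. So the probability that no copy is good is at most $(1-c)^M+o(1)$. As $M$ is arbitrary, a good copy exists with probability tending to one.

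Condition on a minority sample with a good copy, and rotate it to the original position. The preimages under $\Phi_\tau$ of its $K$ observations form a tuple in $S(K,m,\Gamma)$. For a corresponding $f$, the network $f^\tau$ is positive at these $K$ observations and zero at the other minority observations. By (\ref{inr}), we can choose $f$ so that $F_0(f^\tau>0)\le1/(nN)$. Then $f^\tau$ is a witness with conditional probability at least $1-1/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:net}(i)}

Let $K=K(m)$. By Lemma~\ref{l:lower}, every sequence of values of $n$ has a subsequence along which (A) holds a.s. It therefore suffices to verify (B) and (C) on the event of Lemma~\ref{l:upper}. In doing so, we may pass to further subsequences.

Write $\hg$ in the form (\ref{net}). We may assume that no $v_k$ is identically zero, since such a unit can be replaced by $v_k\equiv-1$. We may also assume that the signs $s_k$ are fixed and that each $v_k/\|v_k\|$ converges. The zero set $H_k$ of the limit is a hyperplane or is empty. Because $d\ge2$, there is a cap $\Gamma$ whose closure misses every $H_k$. Using the identity $v_+=v+(-v)_+$ to reorient units, we can write, for large $n$,
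\[
\hg=G+\sum_{k=1}^ms_k(v_k)_+,\qquad v_k<0\text{ on }\Gamma,
\]
with $G$ affine. By (\ref{affine}), $\|G\|\le C\Lambda$.

Set $\epsilon=t_n+\|G\|$, and shift the positive units to define
\begin{equation}\label{f}
f=\sum_{k:s_k=1}(v_k-\epsilon)_+-\sum_{k:s_k=-1}(v_k)_+.
\end{equation}
If $f(x)>0$, then $v_k(x)>\epsilon$ for some positive unit. In that case $f(x)\le\hg(x)-G(x)-\epsilon$, so $\hg(x)>t_n$. With (\ref{tails}), we have
\begin{equation}\label{fprop}
f=0\text{ on }\Gamma,\qquad\vol\{f>0\}\le Ce^{-t_n},\qquad\|f-\hg\|\le(m+1)\epsilon.
\end{equation}
Since $\epsilon=o(T)$, $f$ is positive at every memorized observation. Lemma~\ref{l:upper} gives $b_n\le K$, which proves (B).

For (C), suppose that $b_n=K$ and that $\Lambda$ is bounded. If no $H_k$ meets the interior of $B$, then $\hg$ is eventually affine on every smaller concentric ball, and its finite limit is affine. Suppose, then, that $H_1$ meets the interior of $B$. We will construct $\tilde f\in\NN_{m+1}$ that vanishes on a fixed cap, satisfies $\vol\{\tilde f>0\}\le Ce^{-t_n}$, and is positive at $K+d$ minority observations. By Lemma~\ref{l:upper}, this implies $K(m+1)\ge K(m)+d$, contradicting $m\in\M_d$.

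We use the following consequence of the density of $x_1,x_2,\dots$. For any cap $\Gamma'$, there is a nonconstant affine function $u$ that vanishes at $d$ points of this sequence in $\Gamma'$ and satisfies $u\le-c<0$ on $B\setminus\Gamma'$. It is obtained by perturbing a hyperplane that cuts $\Gamma'$ parallel to its base. The function $u$ does not depend on $n$. Set $\delta=e^{-t_n}$. Along a subsequence, one of two cases holds.

\emph{Case 1: $\|v_j\|\le n^{1/3}$ for some $j$.} Absorb unit $j$ into $G$. The derivation of (\ref{fprop}) used only the norm of $G$. So (\ref{f}) now gives $f\in\NN_{m-1}$ satisfying (\ref{fprop}) with $\epsilon=O(n^{1/3})$, and $f$ is still positive at the memorized observations.

Choose disjoint caps $\Gamma_0,\Gamma'\subset\Gamma$, take $u$ for $\Gamma'$, and set
\[
\tilde f=f+(u+\delta)_+-2u_+.
\]
Outside $\Gamma'$ we have $\tilde f=f$, so $\tilde f$ vanishes on $\Gamma_0$. Within $\Gamma'$, which contains no memorized observation, $\tilde f$ is positive exactly where $|u|<\delta$. Thus $\tilde f$ has the required properties.

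\emph{Case 2: $\|v_k\|>n^{1/3}$ for all $k$.} Here we use (\ref{f}) as it stands, with $\epsilon=O(t_n)$. Choose a cap $\Gamma'$ on the side of $H_1$ opposite to $\Gamma$, whose closure misses every $H_k$, and take $u$ for $\Gamma'$. On $\Gamma\cup\Gamma'$, we have $|v_k|\ge cn^{1/3}$ for every $k$. So both $\hg$ and $f$ are affine on $\Gamma'$. By (\ref{affine}) and (\ref{fprop}), the affine function $G'$ that agrees with $f$ on $\Gamma'$ has $\|G'\|=O(t_n)$. At the memorized observations $f\ge\sqrt n/2$, so none of them lies in $\Gamma'$.

Set
\[
R=n^{1/4},\qquad A=R(u+\delta)-G'.
\]
Then $\|A\|=O(n^{1/4})$, and $A<0$ outside $\Gamma'$ for large $n$. The first unit of $f$ has the form $s_1v_+$, where $v\le-cn^{1/3}$ on $\Gamma$ and $v\ge cn^{1/3}$ on $\Gamma'$. We perturb this unit and add one new unit:
\[
\tilde f=f+s_1\big[(v+s_1A)_+-v_+\big]-2Ru_+\in\NN_{m+1}.
\]
The middle term lies between $0$ and $A$ at every point. It equals $0$ on $\Gamma$ and $A$ on $\Gamma'$. Therefore
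\[
\tilde f=0\text{ on }\Gamma,\qquad
\tilde f=R(\delta-|u|)\text{ on }\Gamma',\qquad
f-O(n^{1/4})\le\tilde f\le f\text{ outside }\Gamma'.
\]
So $\tilde f$ is positive at the $K$ memorized observations and at the $d$ observations on $\{u=0\}$. Its positive set is contained in $\{f>0\}\cup\{|u|<\delta\}$, which has volume $O(e^{-t_n})$. Again $\tilde f$ has the required properties.

This proves (C). By Lemma~\ref{l:count}, every sequence of values of $n$ has a subsequence along which $\hg\to g_*$ in measure, a.s. This is the asserted convergence in probability. \qed

\end{document}
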